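# Conditional Lower Bounds on the Cost of Determining Cut-Points of a Continuous Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-points that match a continuous scale to an ordinal scale with $L$ levels can be found from $n$ observations by examining about $n^{L-1}$ candidates. Smoothing has been proposed as a faster alternative. The possible gain is shown to depend on the criterion. Correct classification, weighted kappa and Kendall's $\tau_b$ can be maximized exactly in time polynomial in both $n$ and $L$. For the maximum absolute determinant (MADET), worst-case bounds on the exponent of $n$ are proved for growing $L$, up to factors $L^{O(L)}n^{O(1)}$.

Unless certain satisfiability problems with slightly superlinearly many clauses can be solved exponentially faster than by enumeration, the exponent $L$ of exhaustive search cannot be reduced by any constant factor. Under the same hypothesis, a bandwidth $n^{-a}$ with $0<a\le1$ leaves an exponent of at least $aL$. Approximate maximization with the Gaussian kernel comes arbitrarily close to this value.

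Arbitrary estimators are also studied, over smooth distributions with no common bound on derivatives. To come within order $n^{-c}$ of the optimal MADET, where $c\le1/2$, the exponent $cL/2$ suffices. The exponent $L^{1-\varepsilon}$ is impossible under the randomized Satisfiability Hypothesis. The order $cL$ is necessary if Max-2-SAT with $m$ variables and $m^{2-\beta}$ clauses needs exponential time for some $\beta>0$.

**Keywords:** Computational complexity; Cut-point; Lower bound; Maximum absolute determinant; Smoothing

## 1. Introduction

A continuous measurement is often divided into ordered categories so that it can stand in for an established ordinal instrument. Peng et al. [1] define the best division as the maximizer of a criterion computed from the resulting contingency table, and they locate it by exhaustive search. Qiu et al. [2] observed that this search is already a burden with four categories. They smooth the empirical criterion and apply a general-purpose optimizer. Their examples are correct classification, weighted kappa, Kendall's $\tau_b$ and the MADET of Dong et al. [3]. This raises the question of how much computation can be saved, by smoothing or by any other means.

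Several related problems have been studied. Additive criteria can be optimized by dynamic programming [4, 5], and statistical lower bounds are available for a single threshold [6]. MADET is related to choosing $k$ vectors of largest volume from a given set. Polynomial-time approximation of that problem loses a factor exponential in $k$ unless P = NP [7]. Koutis [8] proved it W[1]-hard in $k$. In the closest earlier work, Ohsaka [9] proved it W[1]-hard in the dimension. His reduction selects $k^2$ vectors to encode a problem solvable in time $n^{O(k)}$, so it cannot give an exponent beyond the square root of the dimension. We know of no earlier lower bound for MADET.

This paper separates the four criteria. Three of them need no exponent that grows with $L$. For MADET, a formula with $m$ variables and few enough clauses is turned into $2^{o(m)}$ samples with $n^L=2^{m+o(m)}$. Nothing is lost in the exponent, and the reduction survives smoothing. It also gives a conditionally sharp leading exponent for the largest determinant of $k$ vectors in $\mathbb R^k$. A second reduction applies to every sufficiently accurate estimator based on independent observations.

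Section 2 reviews the estimators and states the hypotheses. Section 3 presents the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. The Computational Problem

### 2.1. A review of the estimators

Let $X\in(0,1)$ and $Y\in\{1,\dots,L\}$, and put $k=L-1$. A vector $d$ of cut-points $0=d_0<d_1<\dots<d_k<d_L=1$ gives the table $p_{ij}(d)=P(d_{i-1}<X\le d_i,\,Y=j)$. The MADET criterion is $M(d)=|\det(p_{ij}(d)/p_{\cdot j})|$.

Let $F_j$ be the distribution function of $X$ given $Y=j$. Write $F=(F_1,\dots,F_L)$ and $G=(F_1-F_2,\dots,F_k-F_L)$. Cumulating rows and then differencing columns gives

$$M(d)=|\det(F(d_1),\dots,F(d_k),\mathbf 1)|=|\det(G(d_1),\dots,G(d_k))|. \tag{1}$$

Consider a sample in which category $j$ occurs $n_j\ge1$ times. For a local distribution function $S$ and a bandwidth $h$, put

$$\tilde F_j(x)=\frac1{n_j}\sum_{t:Y_t=j}S\Big(\frac{x-X_t}{h}\Big),\qquad H_j(x)=\frac{\tilde F_j(x)-\tilde F_j(0)}{\tilde F_j(1)-\tilde F_j(0)}.$$

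The smoothed criterion $M_{n,h}$ of [2] is (1) with $H$ in place of $F$. For $h=0$ we use the empirical distribution functions $\hat F_j$, which gives the estimator of [1]. We assume that, for some constant $\kappa$,

$$|S(u)-I(u\ge0)|\le\kappa e^{-|u|}. \tag{2}$$

All the integrated Epanechnikov and Gaussian kernels used in [2] satisfy (2).

### 2.2. Hypotheses

Algorithms may be randomized, with error probability at most $1/3$. They read real observations digit by digit. Implied constants do not depend on $n$ or $L$, and logarithms are binary.

Max-$w$-SAT asks for the least number of violated clauses in a formula with at most $w$ literals per clause. CNF-SAT asks whether all clauses can be satisfied, with no bound on their width. We use the following hypotheses, one at a time.

**(H1)** For no $\varepsilon>0$ can CNF-SAT on formulas of length $m$ be solved in time $O(2^{m^{1-\varepsilon}})$.

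**(H2)** For some $\beta,\gamma\in(0,1)$, Max-2-SAT with $m$ variables and at most $m^{2-\beta}$ clauses cannot be solved in time $O(2^{\gamma m})$.

**(H3)** There is no $\theta<1$ for which all the following problems on $m$ variables can be solved in time $2^{\theta m+o(m)}$:

- (a) Max-$w$-SAT with at most $m^{1+1/(100w)}$ clauses, for each fixed $w\ge3$;
- (b) CNF-SAT on each family of formulas with $m\,2^{o(\sqrt{\log m})}$ clauses.

The Exponential Time Hypothesis was refuted in 2026 (see [10, 11]), so neither it nor its strong form is used. Hypothesis (H1) is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [12], which remains open [11].

Hypotheses (H2) and (H3) are formulated here and are more speculative. We know of no algorithm that violates either. Alman et al. [13] recently improved on enumeration for Max-$w$-SAT. To violate (H3), a saving would have to be independent of $w$ and also extend to unbounded width. Each lower bound below is stated as an unconditional reduction.

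## 3. Upper and Lower Bounds

### 3.1. Three tractable criteria

The first result is elementary and serves as a contrast. Part (i) is known [4].

**Theorem 1.** *Suppose the sample is sorted and contains every category. The unsmoothed empirical criterion can be maximized exactly with the following numbers of arithmetic operations:*

*(i) $O(nL)$ for correct classification;*

*(ii) $O(nL\log(nq))$ for weighted kappa, if the weights are multiples of $1/q$ in $[0,1]$ and are below 1 off the diagonal;*

*(iii) $O(n^4L)$ for Kendall's $\tau_b$.*

### 3.2. Maximizing the empirical and smoothed MADET

To allow for numerical error, fix $c>0$ and ask only for cut-points $\hat d$ with

$$M_{n,h}(\hat d)\ge(1-n^{-c})\sup_dM_{n,h}(d)-n^{-2L}. \tag{3}$$

**Theorem 2.** *Fix $a\in(0,1]$ and $c,\theta>0$.*

*(i) For $h=0$, (3) can be achieved in time $n^{L+O(1)}$. If $S$ is the standard normal distribution function and $n^{-a}\le h\le1$, it can be achieved in time $L^{O(L)}n^{(a+c)L+O(1)}$.*

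*(ii) Let $S$ satisfy (2), and let $0\le h=h_n=O(n^{-a})$ be a deterministic sequence. Suppose that (3) can be achieved, for all $L$ and all samples on which $M_{n,h}$ is defined, in time $L^{O(L)}n^{\theta aL+O(1)}$. Then all the problems in (H3) can be solved in time $2^{\theta m+o(m)}$. In particular, (H3) implies $\theta\ge1$.*

Taking $h=0$ and $a=1$ shows that, under (H3), the exhaustive search of [1] has the optimal leading exponent. The asymptotically optimal bandwidth in [2] has order $n^{-1/(2r+1)}$ for a kernel of order $r$. Under (H3) it leaves an exponent of at least $L/(2r+1)$, whichever optimizer is used. Since $c$ can be arbitrarily small, part (i) shows that the constant $a$ cannot be raised in (ii).

The proof also shows the following. The problems in (H3) can be solved in time $2^{\theta m+o(m)}$ if the largest absolute determinant of $k$ among $n$ rational vectors in $\mathbb R^k$ can be found in time $k^{O(k)}n^{\theta k}$ times a polynomial in the input length.

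### 3.3. Arbitrary estimators

A statistician need not maximize any empirical criterion, so we now allow every estimator. Let $\mathcal P_L$ consist of the distributions with these properties:

- $X$ and $Y$ each have a uniform marginal distribution.
- The conditional densities are positive and infinitely differentiable on $[0,1]$.
- $M$ has a unique maximizer, with a nonsingular Hessian there.
- $\max M\ge0.9$.

The second and third properties correspond to conditions (C2) and (C1) of [2]. The last says that $X$ is a very good marker. No common bound is placed on the derivatives of the densities.

Call an estimator *$c$-accurate* if there is a constant $C$ such that, for all $L\ge2$, all $n$ and every distribution in $\mathcal P_L$, a sample of $n$ independent observations gives

$$P\{\max M-M(\hat d)\le L^Cn^{-c}\}\ge3/4 .$$

**Theorem 3.** *Fix $c\in(0,1/2]$.*

*(i) If $S$ satisfies (2) and $0\le h=O(n^{-c})$, every maximizer of $M_{n,h}$ is $c$-accurate. Moreover, some $c$-accurate estimator can be computed in time $2^{O(L)}n^{cL/2+O(1)}$.*

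*(ii) If a $c$-accurate estimator runs in time $L^{O(L)}n^{\theta cL+O(1)}$, then for every $\beta\in(0,1)$, Max-2-SAT with $m$ variables and at most $m^{2-\beta}$ clauses can be solved in time $2^{200\theta m/\beta+o(m)}$.*

*(iii) Under (H1), no $c$-accurate estimator runs in time $L^{O(L)}n^{O(L^{1-\varepsilon})}$ for any $\varepsilon\in(0,1)$.*

*(iv) No $c$-accurate estimator runs in time $f(L)n^{O(1)}$ with $f$ computable, unless Clique has a randomized fixed-parameter algorithm.*

For $c=1/2$, part (i) matches the root-$n$ guarantee of exhaustive search with exponent $L/4$. Under (H2), the best exponent lies between $(\beta\gamma/200)cL$ and $cL/2$, so its order is $cL$.

## 4. Concluding Remarks

For three of the four criteria, the growing exponent can be removed without smoothing. For MADET, under (H3), smoothing at bandwidth $n^{-a}$ can reduce the exponent only to $aL$. Under (H1), a nearly linear exponent remains for every accurate estimator.

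These are worst-case statements about growth in $L$. They do not conflict with the timings reported in [2] for $L\le4$. The hard samples in Theorem 2 may have MADET close to zero, whereas Theorem 3 concerns MADET at least 0.9. The best constant in Theorem 3 is left open, as is a matching upper bound in Theorem 2 for compactly supported kernels.

## Appendix: Proofs of Theorems

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. We often use the fact that an absolute determinant is at most the product of the norms of its rows, or of its columns. The vectors $e_1,\dots,e_k$ are the standard basis of $\mathbb R^k$, and $e_0=e_L=0$.

**Proof of Theorem 1.** Cut-points correspond to nondecreasing assignments $t\mapsto i(t)$ of the sorted observations to cells, constant on ties. Any sum $\sum_t\phi(t,i(t))$ can be minimized in $O(nL)$ steps. For each prefix of the data and each $i$, record the best cost using only cells $1,\dots,i$. This proves (i).

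For (ii), let $\omega_{ij}$ be the weights. Kappa equals $1-U/V$, where

$$U=nq\sum_t(1-\omega_{i(t),Y_t}),\qquad V=q\sum_t\sum_jn_j(1-\omega_{i(t),j}).$$

These are integers in $[0,qn^2]$, and $V\ge1$. As usual in fractional programming, $\min U/V\le z$ exactly when $\min(U-zV)\le0$, and the latter problem is additive. Distinct ratios differ by at least $(qn^2)^{-2}$, so $O(\log(nq))$ bisection steps find an optimum.

For (iii), the numerator of $\tau_b$ is the number of concordant minus discordant pairs in the raw data, less the same quantity within each cell. The denominator depends on $d$ only through the sum of squared cell sizes. Record the largest numerator for each number of cells used, number of observations used and value of that sum. There are $O(Ln^3)$ states with $O(n)$ transitions each. Finally, compare the terminal states with nonzero denominator. ∎

**Lemma 1.** *Let $u_i=F(x_i)$, $i=1,\dots,k$, where $F$ is any vector of $L$ distribution functions. Every minor of the matrix with rows $u_1,\dots,u_k,\mathbf 1$ has absolute value at most 1. Suppose each $u_i$ is perturbed by a vector of norm at most $\eta\le1/L$. Then the determinant changes by at most $2L\eta$, and it differs from its first-order Taylor expansion by at most $(L\eta)^2$.*

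**Proof of Lemma 1.** Sort the rows of a minor and take successive differences. The result is nonnegative with column sums at most 1, which gives the first claim. By multilinearity, the terms containing $r$ perturbations total at most $\binom kr\eta^r\le(L\eta)^r/r!$. Sum over $r\ge1$ and over $r\ge2$. ∎

Both reductions pass through the following notion. Let $Q$ be an integer-valued function of $\xi\in\{1,\dots,N\}^k$. A *code* for $Q$, of order $s$ and size $\Lambda\ge1$, is a $k\times k$ matrix $A(\xi,\delta)$ such that:

- its entries are integer polynomials in $\delta$ of degree at most $s$, with no constant term;
- row $i$ depends on $\xi$ only through $\xi_i$;
- for each $\xi$, the absolute values of all its coefficients sum to at most $\Lambda$;
- $\det(I+A(\xi,\delta))=1-Q(\xi)\delta^s+O(\delta^{s+1})$.

The next lemma turns a code into a sequence of category labels.

**Lemma 2.** *Given a code, take integers $T\ge100k(2\Lambda)^{s+1}$, $B=T^s$ and $K\ge800kB$. One can construct labels $y_1,\dots,y_\nu$, in time polynomial in $\nu$ and $N$, with all $L$ categories equally frequent. Here $\nu=K\nu_1$, where $\nu_1$ does not depend on $K$ and*

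$$LB\le\nu_1\le LB(1+4kNΛ/T)\le2LBN. \tag{4}$$

*The labels have the following property. Put $\lambda=LB/\nu_1$ and $G^\circ(t)=(L/\nu)\sum_{u\le t}(e_{y_u}-e_{y_u-1})$. Let $t(\cdot)$ be a nondecreasing map of $[0,1]$ onto $\{0,\dots,\nu\}$, and let $G$ satisfy*

$$\sup_x\|G(x)-G^\circ(t(x))\|\le\lambda/(200kB). \tag{5}$$

*Define $M$ from $G$ by (1). Then:*

*(i) $|\min Q|\le0.01B$, and $\lambda^{-k}\sup M$ is within $0.05/B$ of $1-(\min Q)/B$;*

*(ii) if $M(d)\ge\sup M-\lambda^k/(5B)$, then $\min Q$ is the integer nearest to*

$$B\big\{1-\lambda^{-k}|\det(G^\circ(t(d_1)),\dots,G^\circ(t(d_k)))|\big\}.$$

**Proof of Lemma 2.** *A polygon.* Each term of order $\delta^j$, $j\ge1$, in $\det(I+A)$ is a signed product of at most $j$ monomials of $A$. Each set of monomials occurs at most once. The coefficient of $\delta^j$ is therefore at most $j\Lambda^j\le(2\Lambda)^j$ in absolute value. At $\delta=1/T$ this gives

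$$|Q(\xi)|\le0.01B,\qquad|\det(I+A)-1+Q(\xi)/B|\le0.02/B.$$

For $1\le i\le k$, let list $i$ contain the $N$ possible values of row $i$ of $I+A$. They lie within $\Lambda/T$ of $e_i$. Let lists $0$ and $L$ contain only the origin. Form the closed polygon that visits all points of lists $0,1,\dots,L$ in this order.

A determinant of $k$ vertices vanishes if one of them is the origin. If two come from the same list, subtracting one from the other bounds it by $(2\Lambda/T)(1+\Lambda/T)^{k-1}<1/2$. Hence

$$\Big|\max_{k\text{ vertices}}|\det|-1+(\min Q)/B\Big|\le0.02/B, \tag{6}$$

and the maximum uses one vertex from each of lists $1,\dots,k$. The absolute determinant is convex in each row, so arbitrary points of the polygon give the same maximum.

*The labels.* Regard label $j$ as the step $e_j-e_{j-1}$. Any $v\in\mathbb Z^k$ is the sum of a word of at most $L\|v\|$ steps: use label $j$ exactly $c_j$ times, where $c_j-c_{j+1}=v_j$ and $\min_jc_j=0$.

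Multiply the polygon by $B$. An edge within a list becomes an integer vector $v$ with $\|v\|\le2\Lambda B/T$. The edge from list $i-1$ to list $i$ becomes $B(e_i-e_{i-1})$ plus such a vector. Assign to each edge the word for its $v$, preceded in the second case by $B$ copies of label $i$. Each word has length at most $2B$. There are $kN+1$ edges, so the total length $\nu_1$ satisfies (4).

Write the words in order, repeating each $K$ times. The steps sum to zero, so all labels are equally frequent. The partial sums divided by $KB$ equal $\lambda^{-1}G^\circ(t)$. They visit every vertex in order and lie on the polygon after each complete word. They therefore stay within $4/K\le1/(200kB)$ of it.

*The error.* By (5), both $\lambda^{-1}G(x)$ and $\lambda^{-1}G^\circ(t(x))$ are within $1/(100kB)$ of one point of the polygon. All these vectors have norm at most $1+1/k$. Replacing $k$ polygon points by such approximations, one at a time, changes the determinant by at most $0.03/B$. Since the lists are visited in order, (6) gives (i). In (ii), the displayed quantity differs from $\min Q$ by at most $0.05+0.2+0.06<1/2$. ∎

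The main step is to encode a formula without spending additional rows. We use the expansion of a determinant over directed cycles, as in Valiant [14]. Representing each clause by a cycle through its own variables would fail, because overlapping clauses create unwanted cycles. Instead, each factor of a clause is placed in a pool with distant factors. The pool total is guessed, and the factor is recovered from the other members.

This device resembles the recovery sets of coding theory [15]. Enforcing guessed totals by squares follows the idea of [16], and the greedy avoidance of short cycles goes back to [17].

**Lemma 3.** *Let $m$ be large, and let the integers $w\ge3$ and $\Delta\ge\log^2m$ satisfy $\Delta^{70w}\le m$. Take a Max-$w$-SAT instance with $m$ variables and at most $\Delta m$ clauses. In time $2^{o(m)}$ one can construct $2^{o(m)}$ codes with*

$$k=\lceil m/\Delta^2\rceil,\qquad N=2^{\Delta^2},\qquad s=2w,\qquad\Lambda=m^{O(1)},$$

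*such that the least value taken by any of the coded functions is the optimum of the instance.*

**Proof of Lemma 3.** *Step 1: factors.* Since $w<\Delta$, at most $m/\Delta$ variables occur more than $\Delta^3$ times. Enumerate their values and substitute them into the clauses. Split the variables into $k$ blocks of at most $\Delta^2$, one for each row. Let $\xi_i$ specify the assignment to block $i$.

The indicator that a clause is violated is a product of at most $w$ zero-one *factors*, each depending on a different row. Every row carries at most $\Delta^5$ factors. Pad each clause to exactly $w$ factors on distinct rows, using the constant 1. The bound $\Delta^5$ can be kept, because there are at most $\Delta^4k$ factors in all and so at most $k/\Delta$ rows are full.

For a factor $o$, write $f_o$ for its value and $i(o)$ for its row. Order the factors of each clause cyclically, and write $o^+$ for the successor of $o$.

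*Step 2: pools.* Begin with the simple graph $\Gamma$ on the rows in which two rows are joined by a *clause edge* if they carry factors of a common clause. Repeat the following until every factor is used.

- Greedily choose up to $\Delta^3$ unused factors whose rows are at pairwise distance greater than $5w$ in the current graph. Call them a *pool*.
- If only one factor was chosen, add a dummy member of value 0. Place it on a row at distance greater than $5w$ that has no dummy yet.
- Add a new vertex for the pool, adjacent to the rows of its members.

All degrees stay at most $\Delta^6$, so a ball of radius $5w$ has at most $\Delta^{32w}$ vertices. A pool can fall short of $\Delta^3$ factors only when at most $\Delta^3\Delta^{32w}\Delta^5\le\sqrt m$ factors remain. Thus a row for a dummy is always available, and there are at most $m/\Delta+\sqrt m$ pools. Moreover,

$$\text{no cycle of }\Gamma\text{ of length at most }5w\text{ passes through a pool.} \tag{7}$$

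Otherwise, the last-created pool on that cycle would have had two rows too close together.

*Step 3: pool totals.* Enumerate a value $\sigma_P\in\{0,\dots,\Delta^3\}$ for every pool $P$. There are $2^{o(m)}$ choices. Write $P(o)$ for the pool of $o$, and put

$$\rho_P=\sum_{p\in P}f_p-\sigma_P,\qquad Q_\sigma=\sum_{\text{clauses }C}\ \prod_{o\in C}(f_o-\rho_{P(o)})+W\sum_P\rho_P^2,$$

where $W=3\Delta^{3w+1}m$. If all $\rho_P$ vanish, $Q_\sigma$ counts the violated clauses. Otherwise $Q_\sigma>\Delta m$, because $|f_o-\rho_{P(o)}|\le\Delta^3$. For each $\xi$, some $\sigma$ makes all $\rho_P$ vanish. It therefore suffices to give a code for $Q_\sigma$.

Absorb the constant $\sigma_P$ into one summand to write

$$\rho_P=\sum_{p\in P}z_p,\qquad f_o-\rho_{P(o)}=\sum_{p\in P(o)\setminus\{o\}}g_{o,p}.$$

Here $z_p$ and $g_{o,p}$ depend only on $\xi_{i(p)}$. The second sum does not involve the row of $o$.

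*Step 4: the matrix.* An arc from $i$ to $i'$ with coefficient $b$ and order $j$ adds $b\delta^j$ to $A_{ii'}$. Use three kinds of arcs.

- *Clause arcs, of order 2.* For each clause factor $o$, each $p\in P(o)\setminus\{o\}$ and each $p'\in P(o^+)\setminus\{o^+\}$, include an arc from $i(p)$ to $i(p')$, labelled $o$. Its coefficient is $g_{o,p}$, multiplied by $(-1)^w$ for one designated factor $o$ of each clause.
- *Pool arcs, of order $w$.* For each unordered pair $\{p,p'\}$ in a pool, include an arc from $i(p)$ to $i(p')$ with coefficient $2Wz_p$, and the reverse arc with coefficient $z_{p'}$.
- *Loops, of order $2w$.* For each pool member $p$, include a loop at $i(p)$ with coefficient $-Wz_p^2$.

Every coefficient depends only on the row at which its arc starts, and $\Lambda=m^{O(1)}$.

*Step 5: closed walks.* We claim that a directed closed walk of total order at most $2w$ is one of the following:

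- a single loop of order $2w$;
- two opposite arcs of one pool;
- $w$ clause arcs whose labels run once, in order, around one clause.

A walk without clause arcs is a loop or consists of two pool arcs. By (7), those two arcs belong to the same pool.

Now suppose the walk has $r\ge1$ clause arcs. Then $r\le w$. The only other arc it can contain is a single pool arc, and in that case $r\le w/2$. Consider cyclically consecutive clause arcs, labelled $o_1$ and $o_2$. Call their junction *irregular* if $o_2\ne o_1^+$. If no junction is irregular, then $r=w$ and the walk is of the third kind. We show that an irregular junction contradicts (7).

At such a junction put $o=o_1^+$ and $o'=o_2$. The first arc ends at a row $v\ne i(o)$ of $P(o)$. The second starts at a row $v'\ne i(o')$ of $P(o')$. Either $v=v'$, or a pool arc of some pool $P''$ joins them.

There is a nonempty walk in $\Gamma$ from $i(o)$ to $i(o')$ that uses no clause edge and never immediately reverses an edge. If $P(o)=P(o')$, take $i(o),P(o),i(o')$. Otherwise take

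$$i(o),\ P(o),\ v,\ P'',\ v',\ P(o'),\ i(o'),$$

omitting $P'',v'$ when $v=v'$. If $P''=P(o)$, shorten the initial part to $i(o),P(o),v'$, or to the single vertex $v'$ when $v'=i(o)$. Treat $P''=P(o')$ symmetrically. The result has at most four edges, or six if the junction contains the pool arc.

Between successive irregular junctions lies a run of $j$ arcs from one clause. We have $j<w$, since a run of length $w$ would contain all the clause arcs and close regularly. The first label of the run and the successor of its last label are therefore distinct factors of one clause. Their rows are joined by a clause edge.

Concatenate these clause edges with the connecting walks. This gives a closed walk in $\Gamma$ of length at most $5w$, with no immediate reversal and no two consecutive clause edges. A shortest closed segment of it is a cycle of length at least three. That cycle cannot consist only of clause edges, so it passes through a pool. This contradicts (7) and proves the claim.

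*Step 6: the determinant.* All three kinds of walk have order exactly $2w$. They are thus simple cycles, since a repeated vertex would give a closed walk of smaller order. Now $\det(I+A)$ is a sum over families of vertex-disjoint directed cycles, in which a cycle of length $j$ has sign $(-1)^{j-1}$. Up to order $2w$, only the empty family and the single cycles above contribute.

The loops and two-cycles of a pool $P$ contribute $-W\rho_P^2\delta^{2w}$. The cycles of a clause $C$ correspond to the choices of one $p\in P(o)\setminus\{o\}$ for each $o\in C$. They contribute $-\delta^{2w}\prod_{o\in C}\sum_pg_{o,p}$. Hence $\det(I+A)=1-Q_\sigma\delta^{2w}+O(\delta^{2w+1})$. ∎

**Proof of Theorem 2.** (i) For $h=0$, use exhaustive search. In the Gaussian case, each $H_j$ is a distribution function on $[0,1]$, and its denominator exceeds $1/3$. Divide $[0,1]$ into $\lceil1/h\rceil$ intervals of equal length $\ell$.

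Fix all cut-points but one. We have $|S^{(j)}|\le j!$, and the cofactors are bounded by Lemma 1. By Taylor's theorem, on each interval the signed determinant in (1) is within $\eta=3L2^{-D}$ of a polynomial of degree below $D$. Write $M^*=\sup M_{n,h}$. Markov's inequality for polynomials bounds the derivative of that polynomial by $2D^2(M^*+\eta)/\ell$.

Split each interval into $R=\lceil kD^2n^c\rceil$ equal parts, and move the optimal cut-points one at a time to the midpoints of their parts. The total loss is at most $n^{-c}M^*+3L\eta$. For some $D=O(L\log n)$ we have $3L\eta\le n^{-2L}/2$. Evaluating the criterion to within $n^{-2L}/4$ at all tuples of midpoints therefore achieves (3). There are at most $(L\log n)^{O(L)}n^{(a+c)L}$ tuples. Since $(\ln n)^L\le L!\,n$, the stated time follows.

(ii) Consider an instance covered by Lemma 3. Apply Lemma 2 to each of its codes, with the least permitted $T$. Then

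$$\log B=O(w^2\log m)=O(\log^3m)=o(\log N).$$

Use the sample $X_t=t/(n+1)$, $Y_t=y_t$, with $n=\nu$, and let $t(x)$ count the observations at or below $x$. The empirical version of $G$ is $G^\circ(t(x))$. Summing the geometric series from (2) gives

$$\sup_x\|\tilde F(x)-\hat F(x)\|\le2\kappa(L/n)\{1+(n+1)h\}=O(L/n+Lh).$$

This holds also at $x=0$ and $x=1$. So, when it is small, the same order bounds $\|H-\hat F\|$ and the left side of (5).

Now $L/n=\lambda/(KB)$, and $\lambda\ge1/(2N)$ by (4). Let $C_1$ be a sufficiently large constant, and take the least $K\ge C_1LB$ for which $n\ge(C_1L^2NB)^{1/a}$. Then (5) holds. Because $a\le1$, (4) gives

$$\log n=(1+o(1))\Delta^2/a.$$

Since $\lambda\ge1/n$, the loss allowed in (3) is at most $\lambda^k(2n^{-c}+n^{-L})$. This is below $\lambda^k/(5B)$ for large $m$. By Lemma 2(ii), one call to the assumed algorithm determines the minimum of the coded function. Taking the majority of $O(m)$ calls makes the total error probability negligible.

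We have $L\log L=o(m)$, $\log n=o(m)$ and $aL\log n=m+o(m)$. The instance is therefore solved in time $2^{\theta m+o(m)}$.

For problem (a) of (H3), take $\Delta=\lceil m^{1/(100w)}\rceil$.

For problem (b), choose $\Delta=2^{o(\sqrt{\log m})}$ with $\Delta\ge\log^2m$ so that there are at most $\Delta m$ clauses. Put $w=\lfloor\log m/(70\log\Delta)\rfloor$, so that $w/\log\Delta\to\infty$. Apply Schuler's width reduction [18]. Given a clause with more than $w$ literals, branch by either keeping only its first $w$ literals or setting all of those to false. This preserves satisfiability.

A branch has at most $\Delta m$ steps of the first type and $m/w$ of the second. The number of resulting formulas is thus at most

$$\binom{\Delta m+\lfloor m/w\rfloor}{\lfloor m/w\rfloor}=2^{O((m/w)\log(\Delta w))}=2^{o(m)}.$$

Each is covered by Lemma 3, which completes the proof. The statement about arbitrary vectors in Section 3.2 follows in the same way, by applying (6) directly to the $kN$ nonzero vertices. ∎

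**Lemma 4.** *Let*

$$Q(\xi)=\sum_iq_i(\xi_i)+\sum_{i<j}b_{ij}(\xi_i)\,b_{ji}(\xi_j), \tag{8}$$

*where the functions $q_i$ and $b_{ij}$ are integer-valued, and their absolute values sum to at most an integer $\Lambda\ge1$ for every $\xi$. One call to a $c$-accurate estimator determines $\min Q$ with probability at least $0.7$. The call has $L=k+1$ and $n^c\le L^{O(1)}N^2\Lambda^6$. The remaining work is polynomial in $k$, $N$ and $\Lambda$.*

**Proof of Lemma 4.** Setting $A_{ij}=b_{ij}\delta$ for $i\ne j$ and $A_{ii}=-q_i\delta^2$ gives a code of order 2. Apply Lemma 2 with $T=400k^2N(2\Lambda)^3$ and $K=800kB$. Then $\lambda^k\ge0.99$ by (4).

Let $P_0$ be the distribution with $X$ uniform and $Y=y_{\lceil\nu X\rceil}$. Its function $G$ interpolates $G^\circ$ linearly. With $t(x)=\lfloor\nu x\rfloor$, the left side of (5) is at most $2L/\nu=2\lambda/(KB)$. So Lemma 2 applies, and $\max M>0.97$.

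We show that $P_0$ is a limit, in total variation, of members of $\mathcal P_L$. First convolve its conditional densities periodically with a positive, smooth, highly concentrated kernel. This preserves both uniform marginals. Let $d^*$ maximize the resulting criterion. Its coordinates are distinct and interior, because the maximum is positive.

Put $\varphi(x)=\prod_i(x-d_i^*)^2$, and replace each $F_j(x)$ by

$$x+\{1-\eta\varphi(x)\}\{F_j(x)-x\}.$$

For small $\eta>0$ the densities remain positive and the marginals remain uniform. The criterion is multiplied by $\prod_i\{1-\eta\varphi(d_i)\}$, so $d^*$ becomes its unique maximizer. The Hessian at $d^*$ was negative semidefinite. It now decreases by $\eta M(d^*)\operatorname{diag}\{\varphi''(d_i^*)\}$ and becomes negative definite. Both modifications can be made arbitrarily small, so $\max M\ge0.9$ is preserved.

Fix $n=\lceil(10BL^C)^{1/c}\rceil$. Along the approximating sequence, $M$ converges uniformly and the law of the sample converges in total variation. Hence, under $P_0$, the estimator loses at most $1/(6B)\le\lambda^k/(5B)$ with probability at least $3/4$. A sample from $P_0$ can be simulated, with negligible failure probability, by drawing the digits of each $X_t$ as fair coins. Lemma 2(ii) now gives $\min Q$. The bound on $n$ follows from $B=T^2$. ∎

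**Proof of Theorem 3.** (i) The loss never exceeds 1, so we may assume that $n^c$ exceeds a large fixed power of $L$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\sup_x\|\hat F(x)-F(x)\|=O(L^2n^{-1/2})$ with probability at least $3/4$.

The conditional densities are at most $L$. Thus (2) and integration by parts give

$$|\tilde F_j-\hat F_j|\le2\kappa\big(Lh+\sup_x|\hat F_j(x)-F_j(x)|\big).$$

Lemma 1 yields $\sup_d|M_{n,h}(d)-M(d)|\le L^{O(1)}n^{-c}$, which proves the first claim.

For the second, put $J=\lceil n^{c/2}\rceil$ and group the observed values $x$ by $\lfloor J\|\hat F(x)\|/L\rfloor$. By monotonicity, $\hat F$ varies by at most $L/J$ in norm within a group. For each $k$-tuple of nonempty groups, fix one point in each and linearize the signed determinant in its rows there.

The linearization is a sum of functions of single cut-points. Its maximizer and minimizer over these groups can therefore be found in polynomial time. Among all tuples so obtained, return one with the largest absolute determinant, in sorted order. If that value is zero, return any cut-points.

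By Lemma 1, the empirical loss is at most $2(L^2/J)^2\le2L^4n^{-c}$, so the estimator is $c$-accurate. There are at most $(J+1)^k$ tuples of groups, which gives the stated time.

(ii) The number of violated clauses is a multilinear quadratic polynomial in $m$ bits. Its coefficients have total absolute value at most $4m^2$. Its quadratic monomials form a graph with at most $m^{2-\beta}$ edges.

Put $g=\lceil m^{\beta/4}\rceil$, $k_0=\lceil m/g\rceil$ and $J=\lceil6/\beta\rceil$. Assign the variables independently and uniformly to $k_0$ blocks. By the Chernoff bound, all blocks have at most $2g$ variables with probability $1-o(1)$. The probability that some two blocks are joined by $J$ disjoint edges is at most

$$m^2\,(2m^{2-\beta}/k_0^2)^J=O(m^{-1}).$$

Outside this event, König's theorem covers the edges between any two blocks by fewer than $J$ variables. Group those edges by a covering variable. Their contribution is then a sum of fewer than $J$ products, each of a function of one block and a function of the other.

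Make $J$ copies of every block, each represented by an integer in $\{1,\dots,N\}$ with $N=2^{2g}$. Place the $j$th product for two blocks between their $j$th copies. Place the terms within a block on its first copy. For consecutive copies $\xi,\xi'$ of a block, add $9m^2(\xi-\xi')^2$. These penalties force all copies to agree at a minimum, so the minimum is unchanged.

The result has the form (8), with $k=Jk_0$ and $\Lambda\le m^{O(1)}N^2$. Lemma 4 applies with

$$L=(J+o(1))\,m/g,\qquad c\log n\le28g+O(\log m). \tag{9}$$

The running time is at most $2^{28J\theta m+o(m)}$, and $28J\le200/\beta$.

(iii) CNF-SAT on formulas of length $m$ reduces to Max-2-SAT with $O(m)$ variables and clauses, through 3-SAT and the reduction of [19]. Use (9) with $\beta=1/2$. The assumed estimator would give running time $2^{O(m^{7/8}\log m+m^{1-7\varepsilon/8})}$, contradicting (H1).

(iv) To test for a clique of size $r$, number the vertices of the graph. Use one variable $u_i$ ranging over vertices for each $i\le r$. Use one variable $(v_{ij},v'_{ij})$ ranging over oriented edges for each $i<j$. Repeat values so that all domains have the same size. The function

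$$\sum_{i<j}\{(u_i-v_{ij})^2+(u_j-v'_{ij})^2\}$$

has the form (8), and its minimum is zero exactly when the clique exists. Here $k=r+\binom r2$, while $N$ and $\Lambda$ are polynomial in the size of the graph. Lemma 4 gives a randomized fixed-parameter algorithm. ∎
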